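\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cP}{\mathcal P}

\title{Sharp error analysis and minimax sample allocation for the single term unbiased estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal randomization of the single term estimator depends on infinitely many unknown moments, so it has to be learned from a pilot simulation. He and Zheng recently bounded the resulting efficiency loss, assuming equal sample sizes and truncated normal estimation errors. We prove a sharper bound for actual Monte Carlo samples, and we determine the smallest worst-case loss that any pilot with budget $B$ can achieve. Suppose that the increments have bounded kurtosis and second moments $C_\beta2^{-2pn}(1+O(2^{-\rho n}))$. Then the minimax loss has order $B^{-(p-1/2+2\rho)/(1+2\rho)}$ for $1/2<p<3/2$, order $(\log B)^2/B$ for $p=3/2$, and order $1/B$ for $p>3/2$. For $p=\rho=1$, this improves $B^{-5/7}$ to the optimal $B^{-5/6}$. The lower bounds allow sequential sampling, and the results extend to growing kurtosis. We also construct a pilot that needs neither $p$ nor $\rho$. It is minimax for $p\ge3/2$. For $p<3/2$ it loses a factor $\log B$ of the budget, which we show to be unavoidable.
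\end{abstract}

\textbf{Keywords:} single term estimator, randomized unbiased estimators, efficiency loss, sample allocation, minimax rates, sequential design

\textbf{AMS subject classifications:} 65C05, 65C30, 62C20, 62L05

\section{Introduction}

Monte Carlo estimation of a functional of a stochastic differential equation (SDE) usually relies on a time discretization, and is therefore biased. The multilevel method of Giles \cite{giles08} lowers the cost of controlling this bias by distributing the work over a hierarchy of step sizes. McLeish \cite{mcleish} and Rhee and Glynn \cite{rg} showed that choosing the level at random removes the bias altogether. If the scheme has strong order $p>1/2$, the resulting estimators can have both finite variance and finite expected cost. A wider family of such estimators is studied by Vihola \cite{vihola}.

Their efficiency is governed by the distribution of the random level. For known moments, optimal distributions and algorithms for computing them were obtained by Rhee and Glynn \cite{rg}, Kahal\'e \cite{kahale}, Cui et al.\ \cite{cui} and Zheng, Pan and Wang \cite{zpw}. In applications the moments come from a pilot simulation. Estimating and extrapolating level variances is also a familiar task in multilevel Monte Carlo \cite{collier,giles15}, where large kurtosis at fine levels is a known obstacle \cite{giles15,bayer}. For the related problem of stratified sampling with unknown variances, minimax bounds appear in \cite{cm}.

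The closest work to ours is that of He and Zheng \cite{hz}. They estimate the second moments of the increments at levels $0,\dots,m$ with $N$ samples each, and continue the distribution geometrically. They assume moments of the form $C_\beta2^{-2pn}(1+O(2^{-\rho n}))$, bounded kurtosis, and estimation errors that are exactly truncated normal. Their main result \cite[Theorem 4.1]{hz} bounds the expected excess work-variance product by
\begin{equation}\label{eq:hz}
C_1N^{-1}+C_22^{-(p-1/2+2\min\{\rho,1\})m}.
\end{equation}
They leave open how to balance the two errors, how to divide the budget as $m$ grows, and how to analyze unequal sample sizes with dependent estimates.

In this article, we strengthen \eqref{eq:hz} and answer these three questions up to constant factors. The starting point is an exact formula for the loss in terms of two $\chi^2$-divergences. It gives bounds that remain valid far from the optimum, so no model for the estimation error is needed.

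There are three main results. First, Theorem \ref{thm:error} bounds the loss for actual Monte Carlo samples, with unequal sample sizes and arbitrary dependence between levels. For equal sample sizes it gives \eqref{eq:hz} with $\rho$ in place of $\min\{\rho,1\}$, and neither term can be improved. Second, Theorem \ref{thm:minimax} identifies the minimax loss for a pilot budget $B$ among all sequential pilots. Table \ref{tab} compares it with \eqref{eq:hz}. Third, Theorems \ref{thm:adapt} and \ref{thm:price} determine the cost of not knowing the convergence orders. This matters because $\rho$ can be hard to measure, as the Heston experiment in \cite{hz} shows. For bounded kurtosis and $p<3/2$, the effective budget becomes $B/\log B$ for sequential pilots, and $B/(\log B)^2$ for pilots whose sample sizes are fixed in advance.

\begin{table}[ht]
\centering
\begin{tabular}{ccc}
\toprule
$(p,\rho)$ & Bound \eqref{eq:hz}, optimized under $N2^m\le B$ & Minimax loss\\
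\midrule
$(1,1)$ & $B^{-5/7}$ & $B^{-5/6}$\\
$(1,2)$ & $B^{-5/7}$ & $B^{-9/10}$\\
$(3/2,1)$ & $B^{-3/4}$ & $(\log B)^2/B$\\
$(2,1)$ & $B^{-7/9}$ & $1/B$\\
\bottomrule
\end{tabular}
\caption{Order of the efficiency loss under bounded kurtosis.}\label{tab}
\end{table}

Section 2 states the problem and the assumptions. Section 3 contains the deterministic bounds, and Section 4 applies them to Monte Carlo estimates. Section 5 solves the allocation problem, Section 6 treats unknown convergence orders, and Section 7 concludes.

\section{Problem Formulation}

Let $Y_n\to Y$ in $L^2$, where typically $Y$ is a functional of an SDE and $Y_n$ is its approximation with $2^n$ time steps. Put $Y_{-1}=0$ and
\[
\Delta_n=Y_n-Y_{n-1},\qquad \beta_n=E(\Delta_n^2),\qquad \alpha=E(Y).
\]
A sample of $\Delta_n$ costs $t_n=2^n$. The single term estimator is $\Delta_{\mathcal N}/q_{\mathcal N}$, where $\mathcal N$ is an independent level with probability mass function $q$. Its work-variance product is
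\[
g(q)=\Big(\sum_{n\ge0}\frac{\beta_n}{q_n}-\alpha^2\Big)T(q),\qquad T(q)=\sum_{n\ge0}t_nq_n,
\]
with $g(q)=\infty$ if some $q_n$ vanishes. The minimizer, found in \cite{rg} and recovered in Section 3, is
\begin{equation}\label{eq:qstar}
q_n^*=\sqrt{\frac{\beta_n}{\alpha^2+c^*t_n}},
\end{equation}
where $c^*>0$ makes the sum equal to one. The efficiency loss of $q$ is $\Delta g(q)=g(q)-g(q^*)$.

Fix $p>1/2$, $\rho>0$, $\lambda\ge0$ and $K\ge3$, and write $b_n=2^{2pn}\beta_n$.

\begin{assumption}\label{ass}
There is a number $C_\beta$ such that, for all $n\ge0$,
\[
K^{-1}\le b_n\le K,\qquad |b_n-C_\beta|\le K2^{-\rho n},\qquad E(\Delta_n^4)\le K2^{\lambda n}\beta_n^2.
\]
Moreover, $\sum_n\sqrt{\beta_n}\ge|\alpha|+K^{-1}$.
\end{assumption}

We denote by $\cP_{p,\rho}$ the class of laws of $(\Delta_n)_{n\ge0}$ that satisfy Assumption \ref{ass}.

\begin{remark}
Since $\sum_n\sqrt{\beta_n}\ge\|Y\|_2$, the last condition holds for some $K$ whenever $\Var(Y)>0$. It also holds for some $K$ whenever a root $c^*>0$ exists, as in \cite{hz}. The moment conditions of \cite[Theorem 4.1]{hz} are therefore the case $\lambda=0$. Taking $\lambda>0$ allows the kurtosis to grow, as it does for discontinuous payoffs.
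\end{remark}

A \emph{pilot with budget $B$} makes a sequence of requests of total cost at most $B$, and then outputs a probability mass function $\hat q$. A request at level $n$ costs $t_n$ and returns a fresh copy of $(\Delta_0,\dots,\Delta_n)$. Each decision may depend on the earlier observations and on independent randomness. If the levels requested are deterministic, we call the pilot a \emph{fixed design}. Returning the whole vector lets our lower bounds cover pilots that share a Brownian path between levels. Our own pilots use only its last coordinate. If $Q_n$ is the number of requests at levels $n$ or higher, then
\begin{equation}\label{eq:budget}
\sum_{n\ge0}2^nQ_n\le2B.
\end{equation}

We turn estimates into distributions as follows. Suppose that we are given a real number $\hat\alpha$, positive numbers $\hat\beta_n$ with $\sum_n(\hat\beta_nt_n)^{1/2}<\infty$, and a cap $U\ge1$. For $v\ge0$, let
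\[
F(v)=\sum_{n\ge0}\frac{v\sqrt{\beta_n}}{\sqrt{v^2+t_n}},
\]
and define $\hat F$ in the same way from the $\hat\beta_n$. Both functions are continuous, strictly increasing and zero at the origin. Set
\begin{equation}\label{eq:plug}
\hat v=\max\{v\in[0,U]:\hat F(v)\le|\hat\alpha|\},\qquad
\hat q_n\propto\sqrt{\frac{\hat\beta_n}{\hat v^2+t_n}}.
\end{equation}
When $\hat v<U$, this is formula \eqref{eq:qstar} at the estimated parameters.

Throughout, we use the notation
\[
a=p-\tfrac12,\qquad d=1+\lambda,\qquad w_n=2^{-an},\qquad \psi(x)=x+\frac1x-2=\frac{(x-1)^2}{x}.
\]
Note that $\sqrt{\beta_nt_n}=\sqrt{b_n}\,w_n$. We write $n\wedge m=\min\{n,m\}$. Positive constants $c$ and $C$, including those implicit in $\asymp$, may depend on fixed parameters such as $p,\rho,\lambda,K$. They never depend on the law in $\cP_{p,\rho}$, the truncation level, the sample sizes or the budget.

\section{Deterministic Error Analysis}

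This section bounds the loss from both sides, without any randomness. Fix a number
\begin{equation}\label{eq:vbar}
\bar v\ge 2K^{3/2}/(1-2^{-a}).
\end{equation}
The constants in this section depend only on $p$, $K$ and $\bar v$.

\begin{lemma}\label{lem:root}
We have $F(\bar v)\ge|\alpha|+1/(2K)$. Let $v^*\in[0,\bar v]$ solve $F(v^*)=|\alpha|$, and let $\sqrt{c^*}=\sum_n\sqrt{\beta_n/(v^{*2}+t_n)}$. Then \eqref{eq:qstar} is a probability mass function proportional to $\sqrt{\beta_n/(v^{*2}+t_n)}$. Moreover, $c^*\asymp1$ and $t_nq_n^*\asymp w_n$.
\end{lemma}
\begin{proof}
Since $1-v/\sqrt{v^2+t}\le\sqrt t/v$,
\[
F(\bar v)\ge\sum_n\sqrt{\beta_n}-\frac{\sqrt K}{\bar v}\sum_nw_n\ge|\alpha|+\frac1{2K}.
\]
The equation $F(v^*)=|\alpha|$ reads $c^*v^{*2}=\alpha^2$, which gives the second claim. The last two claims follow from $t_n\le v^{*2}+t_n\le(1+\bar v^2)t_n$.
\end{proof}

Write $\chi^2(\mu\|\mu')=\sum_n\mu_n^2/\mu_n'-1\ge0$. For a positive $q$ with $T(q)<\infty$, let $\pi_n=t_nq_n/T(q)$ be the share of the work spent at level $n$. Define $\pi^*$ from $q^*$ in the same way, so that $\pi_n^*\asymp w_n$. The next lemma is a version, with costs, of the classical $\chi^2$ formula for the variance in importance sampling.

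\begin{lemma}\label{lem:id}
For every such $q$,
\begin{equation}\label{eq:id}
\Delta g(q)=\alpha^2T(q)\chi^2(q^*\|q)+c^*T(q^*)^2\chi^2(\pi^*\|\pi).
\end{equation}
Moreover, with $\tau_n(q)=\log(q_n/q_0)$, every positive $q$ satisfies
\begin{equation}\label{eq:low}
\Delta g(q)\ge c\sum_{n\ge1}w_n\big(\tau_n(q)-\tau_n(q^*)\big)^2.
\end{equation}
\end{lemma}
\begin{proof}
Substituting $\beta_n=q_n^{*2}(\alpha^2+c^*t_n)$ gives
\[
g(q)=\alpha^2T(q)\Big(\sum_n\frac{q_n^{*2}}{q_n}-1\Big)+c^*T(q^*)^2\sum_n\frac{\pi_n^{*2}}{\pi_n}.
\]
Thus $g(q^*)=c^*T(q^*)^2$, and \eqref{eq:id} follows.

If $T(q)=\infty$, then $g(q)=\infty$ and \eqref{eq:low} is trivial. Otherwise let $y_n=\log(\pi_n/\pi_n^*)$. Since $\psi(e^y)\ge y^2$,
\[
\chi^2(\pi^*\|\pi)=\sum_n\pi_n^*\psi(e^{y_n})\ge c\sum_{n\ge0}w_ny_n^2\ge c\sum_{n\ge1}w_n(y_n-y_0)^2.
\]
Finally, $y_n-y_0=\tau_n(q)-\tau_n(q^*)$ and $c^*T(q^*)^2\asymp1$.
\end{proof}

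We measure the error in the estimated moments by
\[
r_n=\sqrt{\hat\beta_n/\beta_n},\qquad \Psi=\sum_nw_n\psi(r_n),\qquad R_\pm=\sum_nw_nr_n^{\pm1}.
\]
Note that $R_\pm\le C+\Psi$.

\begin{lemma}\label{lem:stab}
There are constants $\delta\in(0,1)$ and $n_0\in\mathbb N$ such that the rule \eqref{eq:plug} has the following properties.
\begin{enumerate}
\item[(a)] $g(\hat q)\le K(1+\hat v)R_+R_-$.
\item[(b)] If $\hat v\le\bar v\le U$, then $\Delta g(\hat q)\le C\big((\hat\alpha-\alpha)^2+\Psi+\Psi^2\big)$.
\item[(c)] If $|\hat\alpha-\alpha|\le\delta$ and $r_n\ge1-\delta$ for all $n\le n_0$, then $\hat v\le\bar v$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $z_n=(\hat\beta_n/(\hat v^2+t_n))^{1/2}$. Dropping the term $-\alpha^2$ gives $g(\hat q)\le(\sum_n\beta_n/z_n)(\sum_nt_nz_n)$. Now use
\[
\beta_n/z_n\le(1+\hat v)\sqrt K\,w_n/r_n,\qquad t_nz_n\le\sqrt K\,w_nr_n.
\]

(b) If $\Psi>1$, the claim follows from (a). Assume that $\Psi\le1$. By the Cauchy--Schwarz inequality,
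\[
\sup_v|\hat F(v)-F(v)|\le\sqrt K\sum_nw_n\sqrt{r_n\psi(r_n)}\le\sqrt{KR_+\Psi}\le C\sqrt\Psi.
\]
Either $\hat F(\hat v)=|\hat\alpha|$, or else $\hat F(\hat v)<|\hat\alpha|$ and $\hat v=U\ge v^*$. In both cases $|F(\hat v)-F(v^*)|\le|\hat\alpha-\alpha|+C\sqrt\Psi$. All terms of $F$ are increasing, and the term $n=0$ has derivative at least $K^{-1/2}(1+\bar v^2)^{-3/2}$ on $[0,\bar v]$. Hence
\begin{equation}\label{eq:v}
(\hat v-v^*)^2\le C\big((\hat\alpha-\alpha)^2+\Psi\big).
\end{equation}

We have $\hat q_n\propto q_n^*x_n$, where $x_n=r_nu_n$ and $u_n=\sqrt{v^{*2}+t_n}/\sqrt{\hat v^2+t_n}$. The map $v\mapsto\sqrt{v^2+t_n}$ is $1$-Lipschitz and at least $1$, so $\psi(u_n)\le(\hat v-v^*)^2\le\bar v^2$. The identity
\[
\psi(ru)+\psi(r/u)=2\psi(r)+2\psi(u)+\psi(r)\psi(u)
\]
then yields
\begin{equation}\label{eq:Psix}
\Psi_x:=\sum_nw_n\psi(x_n)\le C\big(\Psi+(\hat v-v^*)^2\big)\le C.
\end{equation}
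The two divergences in \eqref{eq:id} equal $(\sum_n\mu_nx_n)(\sum_n\mu_n/x_n)-1$, with $\mu=q^*$ and $\mu=\pi^*$ respectively. In both cases $\mu_n\le Cw_n$. By the arithmetic-geometric mean inequality, each divergence is at most
\[
\Big(1+\frac12\sum_n\mu_n\psi(x_n)\Big)^2-1\le C\Psi_x.
\]
Furthermore, by Jensen's inequality,
\[
T(\hat q)=T(q^*)\frac{\sum_n\pi_n^*x_n}{\sum_nq_n^*x_n}\le T(q^*)\Big(\sum_n\pi_n^*x_n\Big)\Big(\sum_n\frac{q_n^*}{x_n}\Big)\le C.
\]
Thus $\Delta g(\hat q)\le C\Psi_x$, and (b) follows from \eqref{eq:v} and \eqref{eq:Psix}.

(c) Choose $n_0$ so that $\sqrt K\sum_{n>n_0}2^{-pn}\le1/(4K)$. By Lemma \ref{lem:root}, $\hat F(\bar v)\ge(1-\delta)(|\alpha|+1/(4K))$. Since $|\alpha|\le C$, this exceeds $|\alpha|+\delta\ge|\hat\alpha|$ for a small enough constant $\delta$. Hence $\hat v<\bar v$.
\end{proof}

\section{Monte Carlo Error Analysis}

We now apply these bounds to sample averages. Fix a truncation level $m\ge0$ and sample sizes $N_n\ge2^{\lambda n}$ for $n\le m$. Let $\bar\beta_n$ be the average of $N_n$ independent copies of $\Delta_n^2$, and let $M_n=2^{-\lambda n}N_n\ge1$. Define
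\begin{equation}\label{eq:bhat}
\hat\beta_n=\bar\beta_n+\frac{2^{-2pn}}{M_n}\quad(n\le m),\qquad
\hat\beta_n=2^{-2p(n-m)}\hat\beta_m\quad(n>m).
\end{equation}
Some regularization is necessary. For a call option, $\bar\beta_0=0$ with positive probability, and the unmodified plug-in rule has infinite expected loss.

\begin{assumption}\label{ass:alpha}
For some $N_\alpha\ge1$ and a constant $K_\alpha$,
\[
P(|\hat\alpha-\alpha|>x)\le K_\alpha(N_\alpha x^2)^{-2}\qquad\text{for all }x>0.
\]
\end{assumption}

Integration gives $E(\hat\alpha-\alpha)^2\le2\sqrt{K_\alpha}/N_\alpha$. If $\lambda<4p$, and in particular in the setting of \cite{hz}, then $\|Y\|_4\le\sum_n\|\Delta_n\|_4\le C$. In that case the average of $N_\alpha$ independent copies of $Y$ satisfies Assumption \ref{ass:alpha}. Lemma \ref{lem:alpha} below gives an estimator that works for all $\lambda$ and needs no exact simulation of $Y$.

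\begin{lemma}\label{lem:mom}
For $j\le m$ and $0<x<1$, we have $P(r_j^2<1-x)\le e^{-x^2M_j/(2K)}$. For all $n\ge0$,
\[
E\big(r_n^4+r_n^{-12}\big)\le C,\qquad
E\big(\psi(r_n)+\psi(r_n)^2\big)\le C\Big(\frac1{M_{n\wedge m}}+2^{-2\rho m}1_{\{n>m\}}\Big).
\]
\end{lemma}
\begin{proof}
The first bound is the usual lower tail inequality for nonnegative variables \cite{maurer}. Indeed, $Z=\Delta_j^2/\beta_j$ satisfies $Ee^{-sZ}\le\exp(-s+s^2K2^{\lambda j}/2)$ for $s>0$. Apply Chernoff's bound with $s=x/(K2^{\lambda j})$, and use $\hat\beta_j\ge\bar\beta_j$.

Now let $j=n\wedge m$, so that $r_n^2=r_j^2b_j/b_n$. We have $E(r_j^2-1)^2\le K/M_j+K^2/M_j^2$. Also $b_j/b_n\in[K^{-2},K^2]$, and $|b_j/b_n-1|\le2K^22^{-\rho m}1_{\{n>m\}}$. Therefore
\[
E(r_n^2-1)^2\le C\big(M_j^{-1}+2^{-2\rho m}1_{\{n>m\}}\big),
\]
and in particular $E(r_n^4)\le C$. On the event $\{r_j^2\ge1/2\}$, we have $r_n\ge c$, and so
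\[
\psi(r_n)+\psi(r_n)^2\le(r_n^{-1}+r_n^{-2})(r_n^2-1)^2\le C(r_n^2-1)^2.
\]
On its complement, $1/(KM_j)\le r_n^2\le K^2$. The complement thus contributes at most $CM_j^6e^{-M_j/(8K)}\le C/M_j$ to the expectation of $\psi(r_n)+\psi(r_n)^2+r_n^{-12}$.
\end{proof}

\begin{theorem}\label{thm:error}
Suppose that Assumptions \ref{ass} and \ref{ass:alpha} hold. Let
\[
\varepsilon=\frac1{N_\alpha}+\sum_{n=0}^m\frac{2^{(\lambda-p+1/2)n}}{N_n},\qquad U=1+\min\{m,\varepsilon^{-1/3}\},
\]
and define $\hat q$ by \eqref{eq:plug} and \eqref{eq:bhat}. Then, for any joint distribution of $\bar\beta_0,\dots,\bar\beta_m,\hat\alpha$,
\begin{equation}\label{eq:main}
E\Delta g(\hat q)\le C\big(\varepsilon+2^{-(p-1/2+2\rho)m}\big).
\end{equation}
In particular, if $\lambda=0$ and all the sample sizes equal $N$, then
\[
E\Delta g(\hat q)\le C\big(N^{-1}+2^{-(p-1/2+2\rho)m}\big)\qquad\text{for all }N\ge1,\ m\ge0.
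\]
\end{theorem}
\begin{proof}
Note that $\varepsilon=1/N_\alpha+\sum_{n\le m}w_n/M_n\le C$. Lemma \ref{lem:mom} and Minkowski's inequality give $\|R_+\|_4+\|R_-\|_{12}\le C$. Hence $\|g(\hat q)\|_3\le CU$, by Lemma \ref{lem:stab}(a) and H\"older's inequality.

Let $U_0=\max\{\bar v,n_0+1\}$. If $U<U_0$, then $m<U_0$ or $\varepsilon>U_0^{-3}$. The bracket in \eqref{eq:main} is then bounded below by a positive constant, while $Eg(\hat q)\le CU_0$. So we may assume that $U\ge U_0$, which implies $m\ge n_0$.

Let $\mathcal E$ be the event that the hypothesis of Lemma \ref{lem:stab}(c) fails. For $n\le n_0$ we have $1/M_n\le C\varepsilon$. Hence
\[
P(\mathcal E)\le CN_\alpha^{-2}+\sum_{n\le n_0}e^{-\delta^2M_n/(2K)}\le C\varepsilon^2,
\]
and
\[
E\big(\Delta g(\hat q)1_{\mathcal E}\big)\le CUP(\mathcal E)^{2/3}\le C(1+\varepsilon^{-1/3})\varepsilon^{4/3}\le C\varepsilon.
\]
Outside $\mathcal E$, Lemma \ref{lem:stab}(b) applies. Since $\Psi^2\le C\sum_nw_n\psi(r_n)^2$ and $\sum_{n>m}w_n\le Cw_m$, Lemma \ref{lem:mom} gives
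\[
E\big((\hat\alpha-\alpha)^2+\Psi+\Psi^2\big)\le C\big(\varepsilon+w_m2^{-2\rho m}\big).
\]
Adding the two contributions proves the theorem.
\end{proof}

\begin{remark}
The rule in Theorem \ref{thm:error} uses none of $\rho$, $K$ and $C_\beta$. Its better exponent comes from extrapolating the moments, as in multilevel practice and in the informal description in \cite[Section 2]{hz}. The bound \eqref{eq:hz} instead concerns the rule $q_{n+1}=2^{-(p+1/2)}q_n$ for $n\ge m$, taken from \cite{zpw}. For that rule the cap at $\rho=1$ cannot be removed. Indeed, if $b_n$ is constant and $\alpha\ne0$, then
\[
\frac{q_{m+1}^*}{q_m^*}=2^{-(p+1/2)}\Big(1+\frac{v^{*2}}{v^{*2}+2^{m+1}}\Big)^{1/2}.
\]
The terms $m$ and $m+1$ of \eqref{eq:low} then force a loss of order at least $2^{-(a+2)m}$.
\end{remark}

All our lower bounds use one family of laws. Let $\theta=(\theta_n)_{n\ge1}$ satisfy $0\le\theta_n\le2^{-\rho n}/4$. Under $P_\theta$, the increments are independent, with
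\[
\Delta_0\sim N(1/3,8/9),\qquad \Delta_n=2^{-(p-\lambda/2)n}e^{\theta_n}J_n\xi_n\quad(n\ge1).
\]
Here $J_n$ is Bernoulli with mean $2^{-\lambda n}$, and $\xi_n$ is an independent standard normal variable. Then $\alpha=1/3$, $b_0=C_\beta=1$, $b_n=e^{2\theta_n}\in[1,1+2^{-\rho n}]$, and $E(\Delta_n^4)\le3\cdot2^{\lambda n}\beta_n^2$. Thus $P_\theta\in\cP_{p,\rho}$. Since $\alpha$ and $C_\beta$ do not vary, the lower bounds hold even for pilots that know both exactly. We write $q^\theta$ for the optimal distribution, and $\mathbb P_\theta$ for the law of the complete record of a given pilot.

\begin{lemma}\label{lem:pair}
Suppose that $\theta$ and $\theta'$ differ only in coordinate $n$, and that $|\theta_n-\theta_n'|=h$. Then
\[
|\tau_n(q^\theta)-\tau_n(q^{\theta'})|\ge h/2,\qquad
\KL(\mathbb P_\theta\|\mathbb P_{\theta'})\le2h^22^{-\lambda n}E_\theta Q_n.
\]
\end{lemma}
\begin{proof}
For the first bound, assume that $\theta_n'=\theta_n+h$. Let $F$ correspond to $\theta$, and let $v,v'$ be the two roots from Lemma \ref{lem:root}. Then $v'\le v$ and $F(v)=1/3\le e^hF(v')$. Put $z=v/\sqrt{1+v^2}$ and $z'=v'/\sqrt{1+v'^2}$. The first term of $F$ shows that $z\le1/3$. The function $F(u)\sqrt{1+u^2}/u$ is nondecreasing, because all $t_k\ge1$. Hence $F(v')/z'\le F(v)/z$, and so $z'\ge e^{-h}z$. It follows that
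\[
\log\frac{1+v^2}{1+v'^2}=\log\frac{1-z'^2}{1-z^2}\le\frac{2hz^2}{1-z^2}\le\frac h4.
\]
Therefore
\[
\tau_n(q^{\theta'})-\tau_n(q^\theta)=h+\frac12\log\frac{t_n+v^2}{t_n+v'^2}-\frac12\log\frac{1+v^2}{1+v'^2}\ge\frac{7h}8.
\]

For the second bound, a request below level $n$ has the same law under both parameters. For any other request, the divergence is $2^{-\lambda n}(e^{\pm2h}-1\mp2h)/2$. This is at most $2h^22^{-\lambda n}$, since $h\le1/4$. There are at most $B$ requests, and the chain rule for the Kullback--Leibler divergence gives the claim.
\end{proof}

The next lemma is Assouad's method \cite[Chapter 2]{tsybakov}, with the sample counts averaged over the hypercube as in adaptive sensing \cite{acd}.

\begin{lemma}\label{lem:assouad}
Let $I$ be a finite set of positive integers, and let $0<h_n\le2^{-\rho n}/4$ for $n\in I$. Let $\Theta$ consist of all $\theta$ with $\theta_n\in\{0,h_n\}$ for $n\in I$, and $\theta_n=0$ otherwise. For a given pilot, let $\bar Q_n$ be the average of $E_\theta Q_n$ over $\Theta$. Then
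\[
\max_{\theta\in\Theta}E_\theta\Delta g(\hat q)\ge c\sum_{n\in I}w_nh_n^2\Big(1-h_n\sqrt{2^{-\lambda n}\bar Q_n}\Big)_+.
\]
\end{lemma}
\begin{proof}
We may assume that $\hat q$ is positive, since otherwise the loss is infinite. Let $D_n(\theta)=E_\theta(\tau_n(\hat q)-\tau_n(q^\theta))^2$, and let $\theta'$ be $\theta$ with coordinate $n$ switched. By Lemma \ref{lem:pair}, the squared distances from any number to $\tau_n(q^\theta)$ and $\tau_n(q^{\theta'})$ sum to at least $h_n^2/8$. Integrating against the minimum of $\mathbb P_\theta$ and $\mathbb P_{\theta'}$, and using Pinsker's inequality, we obtain
\[
D_n(\theta)+D_n(\theta')\ge\frac{h_n^2}8\Big(1-h_n\sqrt{2^{-\lambda n}E_\theta Q_n}\Big).
\]
Average over $\Theta$, use the concavity of the square root and $D_n\ge0$, and apply \eqref{eq:low}.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $N\ge1$ and $m\ge0$. Every pilot that observes each of $\Delta_0,\dots,\Delta_m$ at most $N$ times, and no higher increment, satisfies
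\[
\sup_{\cP_{p,\rho}}E\Delta g(\hat q)\ge c\big(N^{-1}+2^{-(p-1/2+2\rho)m}\big).
\]
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:assouad} with $I=\{1\}$ and $h_1=2^{-\rho}/(4\sqrt N)$. Apply it again with $I=\{m+1\}$ and $h_{m+1}=2^{-\rho(m+1)}/4$, noting that $Q_{m+1}=0$.
\end{proof}

\section{Minimax Sample Allocation}

We now fix the budget and optimize over all pilots. Define
\[
\kappa(\rho)=\frac{a+2\rho}{d+2\rho}=\frac{p-1/2+2\rho}{1+\lambda+2\rho},\qquad
\mathcal R(B)=\begin{cases}
B^{-\kappa(\rho)},&p<3/2+\lambda,\\
(\log B)^2/B,&p=3/2+\lambda,\\
1/B,&p>3/2+\lambda.
\end{cases}
\]
The three cases are $a<d$, $a=d$ and $a>d$. In the upper bounds it suffices to construct pilots of cost at most $C_0B$ for a known constant $C_0$. Replacing $B$ by $B/C_0$ then changes each rate only by a constant factor.

We first estimate $\alpha$, by combining the multilevel estimator of \cite{giles08} with the standard median device.

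\begin{lemma}\label{lem:alpha}
Let $1/2<p_1\le p$ and $B\ge1$. There is a fixed design, depending only on $p_1$ and $B$, whose output $\hat\alpha$ satisfies Assumption \ref{ass:alpha} with $N_\alpha=B$. Its cost is at most $C_0B$, where $C_0$ depends only on $p_1$.
\end{lemma}
\begin{proof}
For each $n\le\log_2B$, average $\lceil B2^{-(p_1+1/2)n}\rceil$ fresh copies of $\Delta_n$, and add these averages. With $S=\sum_n2^{-(p_1-1/2)n}$, the cost is at most $(S+2)B$ and the variance is at most $KS/B$. The absolute bias is at most $\sum_{n>\log_2B}\sqrt{\beta_n}\le CB^{-1/2}$. So an error larger than $x$ has probability at most $C/(Bx^2)$. For the median of three independent runs, this probability is at most $3C^2/(Bx^2)^2$.
\end{proof}

\begin{theorem}\label{thm:minimax}
For all $p>1/2$, $\rho>0$, $\lambda\ge0$, $K\ge3$ and all sufficiently large $B$,
\[
c\,\mathcal R(B)\le\inf\ \sup_{\cP_{p,\rho}}E\Delta g(\hat q)\le C\,\mathcal R(B),
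\]
where the infimum is over all pilots with budget $B$. The upper bound is attained by a fixed design that does not use $K$.
\end{theorem}
\begin{proof}
Let $m=\lfloor\log_2B/(d+2\rho)\rfloor$. For the upper bound, set
\begin{equation}\label{eq:alloc}
S_m=\sum_{n=0}^m2^{(d-a)n/2},\qquad
N_n=\Big\lceil2^{\lambda n}\Big(1+\frac B{S_m}2^{-(a+d)n/2}\Big)\Big\rceil,\quad 0\le n\le m.
\end{equation}
The cost of these samples is at most $4\cdot2^{dm}+2B\le6B$, and $\sum_{n\le m}w_n/M_n\le S_m^2/B$. Take $\hat\alpha$ from Lemma \ref{lem:alpha} with $p_1=p$. Theorem \ref{thm:error} gives
\[
E\Delta g(\hat q)\le C\big(S_m^2/B+B^{-\kappa(\rho)}\big).
\]
If $a<d$, then $S_m^2\le C2^{(d-a)m}\le CB^{1-\kappa(\rho)}$. If $a=d$, then $S_m=m+1$ and $\kappa(\rho)=1$. If $a>d$, then $S_m\le C$ and $\kappa(\rho)>1$. This proves the upper bound.

For the lower bound, take any pilot. Let $I$ be a nonempty finite set of positive integers such that $|I|2^{(d+2\rho)n}\le B$ for all $n\in I$. Then $h_n^2=|I|2^{dn}/(16B)$ is admissible in Lemma \ref{lem:assouad}. By \eqref{eq:budget}, at least half of the levels in $I$ satisfy $2^n\bar Q_n\le4B/|I|$. At these levels $h_n^22^{-\lambda n}\bar Q_n\le1/4$. Consequently,
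\[
\sup_{\cP_{p,\rho}}E\Delta g(\hat q)\ge c\,\frac{|I|^2}B\min_{n\in I}2^{(d-a)n}.
\]
Choose $I=\{m\}$ if $a<d$, $I=\{1,\dots,\lfloor m/2\rfloor\}$ if $a=d$, and $I=\{1\}$ if $a>d$. Each choice is admissible for large $B$ and gives $c\,\mathcal R(B)$.
\end{proof}

\begin{remark}
For $\lambda=0$, the sample sizes in \eqref{eq:alloc} decay like $2^{-(2p+1)n/4}$. He and Zheng \cite[Section 5]{hz} obtained this profile from a leading-order approximation at fixed $m$. Theorem \ref{thm:minimax} supplies the truncation level and shows that no pilot has a better rate. The three regimes resemble those of the multilevel complexity theorem \cite{giles08}, but the threshold is different. Mean squared error $O(1/B)$ for $\alpha$ is available for every $p>1/2$, whereas worst-case efficiency loss $O(1/B)$ requires $p>3/2+\lambda$.
\end{remark}

\section{Sample Allocation with Unknown Convergence Orders}

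The design of Section 5 uses $p$ and $\rho$. We now assume that the pilot knows only $\lambda$, $K$ and an interval $[p_1,p_2]\subset(1/2,\infty)$ containing $p$.

As in Lepski's method \cite{lepski}, we select the truncation level by comparing differences of estimates with their noise level. We look for the highest level at which $\log\beta_n$ visibly departs from a straight line. A stopping rule based on successive moment ratios was proposed for sum estimators in \cite{zpw}. To avoid repeating every test $\log B$ times, we drive the search by a random walk, an idea from noisy binary search \cite{frpu}.

Let $B$ be large, and let $H$ be either $B/\log B$ or $B/(\log B)^2$. Put $a_1=p_1-1/2$ and
\begin{gather*}
L=\lfloor\log_2H\rfloor,\qquad m_0=\lceil\sqrt L\rceil,\qquad k=\lceil L/(2d)\rceil,\qquad n_1=L+\lceil2L/a_1\rceil,\\
K_1=K(2K)^{4d(1+1/a_1)},\qquad s_n=4K_1^2\sqrt{K2^{dn}/H}.
\end{gather*}
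A \emph{block} at level $n\le L$ is an average $\bar\beta_n$ of $\lceil H2^{-n}\rceil$ fresh copies of $\Delta_n^2$. It costs at most $2H$ and satisfies
\begin{equation}\label{eq:block}
E(\bar\beta_n/\beta_n-1)^2\le K2^{dn}/H.
\end{equation}

\paragraph{Step 1: a rough order.}
Let $\tilde\beta$ be the median of $2L+1$ blocks at level $k$. Let $\tilde p$ be the projection of $-(\log_2\tilde\beta)/(2k)$ onto $[p_1,p_2]$, with $\tilde p=p_2$ if $\tilde\beta=0$. Denote by $\Pi_n$ the projection onto $[K_1^{-1}2^{-2\tilde pn},K_12^{-2\tilde pn}]$. For any later average $\bar\beta_n$, write $\bar\ell_n=\log\Pi_n(\bar\beta_n)$.

\paragraph{Step 2: the truncation level.}
Start a counter at $L$. The \emph{current level} is the smallest value that the counter has taken so far. In each round, with current level $n$, draw one block at each of the levels $n$, $n-1$ and $n-2$. Increase the counter by one if
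\[
|\bar\ell_n-2\bar\ell_{n-1}+\bar\ell_{n-2}|>5s_n,
\]
and decrease it by one otherwise. Stop after $4L$ rounds, or earlier if the current level reaches $m_0$. Let $\hat m$ be the final current level.

\paragraph{Step 3: the estimates.}
For each $n\le L$, compute a new $\bar\ell_n$ from $\lceil H_n2^{-n}\rceil$ fresh samples, where $H_n=H+B/(n+1)^2$. Set
\[
\tilde\ell_n=\begin{cases}\bar\ell_n,&n\le\hat m,\\ \bar\ell_{\hat m}+(n-\hat m)(\bar\ell_{\hat m}-\bar\ell_{\hat m-1}),&n>\hat m,\end{cases}
\qquad
\hat\beta_n=\begin{cases}\Pi_n(e^{\tilde\ell_n}),&n\le n_1,\\ 2^{-2p_1n},&n>n_1.\end{cases}
\]
Take $\hat\alpha$ from Lemma \ref{lem:alpha}. Output \eqref{eq:plug} with $U=\bar v=2K^{3/2}/(1-2^{-a_1})$, a value that satisfies \eqref{eq:vbar}.

\medskip
The total cost is $O(HL+B)$, which is $O(B)$ for $H=B/\log B$. To obtain a fixed design, draw $4L$ blocks at every level $n\le L$ in advance, and use the $j$th blocks in round $j$. The output has the same law. The cost becomes $O(HL^2+B)$, which is $O(B)$ for $H=B/(\log B)^2$.

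For the analysis, let $\mathcal G=\{1/2\le\tilde\beta/\beta_k\le2\}$, and put
\[
\ell_n=\log\beta_n,\qquad \gamma_n=\ell_n-2\ell_{n-1}+\ell_{n-2},\qquad
m=\max\Big\{m_0,\,1+\Big\lceil\frac{\log_2H}{d+2\rho}\Big\rceil\Big\}.
\]

\begin{lemma}\label{lem:rough}
The probability of $\mathcal G^c$ decays faster than every power of $1/B$, uniformly over $\cP_{p,\rho}$ and $\rho$. On $\mathcal G$, we have $\Pi_n(\beta_n)=\beta_n$ for all $n\le n_1$. Conditionally on any outcome of Step 1 in $\mathcal G$, every estimate in Steps 2 and 3 satisfies $\|\bar\ell_n-\ell_n\|_2\le s_n/4$. Those in Step 3 also satisfy $\|\bar\ell_n-\ell_n\|_2^2\le C2^{dn}/H_n$.
\end{lemma}
\begin{proof}
By \eqref{eq:block}, a block at level $k$ falls outside $[\beta_k/2,2\beta_k]$ with probability at most $CH^{-1/2}$. Hence $P(\mathcal G^c)\le2^{2L+1}(CH^{-1/2})^{L+1}$, which proves the first claim.

On $\mathcal G$ we have $2^{2k|\tilde p-p|}\le2K$. Since $n_1/k\le4d(1+1/a_1)$, it follows that $2^{2\tilde pn}\beta_n\in[K_1^{-1},K_1]$ for $n\le n_1$. This is the second claim. It implies that $|\bar\ell_n-\ell_n|\le K_1^2|\bar\beta_n/\beta_n-1|$. The remaining claims follow from \eqref{eq:block} and its analogue with $H_n$ in place of $H$.
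\end{proof}

\begin{lemma}\label{lem:walk}
Conditionally on any outcome of Step 1 in $\mathcal G$,
\[
P(\hat m>m)\le2^{-2L},\qquad |\gamma_n|\,P(\hat m<n)^{1/2}\le10s_{n\wedge m}\quad\text{for all }n>m_0.
\]
\end{lemma}
\begin{proof}
Assumption \ref{ass} gives $|\log b_n-\log C_\beta|\le K^22^{-\rho n}$, and hence $|\gamma_n|\le4K^22^{-\rho(n-2)}$. Since $2^{(d+2\rho)(m-1)}\ge H$ and $2^{L+1}\ge H$, we obtain
\begin{equation}\label{eq:gamma}
|\gamma_n|\le s_m\quad(n>m),\qquad |\gamma_n|\le s_n\quad(n>L).
\end{equation}
By Lemma \ref{lem:rough}, the second difference computed at level $n$ is within $s_n$ of $\gamma_n$ in $L^2$.

At a level $n>m$, an increase of the counter requires an error larger than $4s_n$. It therefore has probability at most $1/16$. If $\hat m>m$, all $4L$ rounds take place at such levels and the counter ends above zero. More than $3L/2$ of the moves are then increases. There are at most $2^{4L}$ sequences of moves, so
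\[
P(\hat m>m)\le2^{4L}16^{-3L/2}=2^{-2L}.
\]

By \eqref{eq:gamma}, the second claim needs proof only when $m_0<n\le m\wedge L$ and $|\gamma_n|>10s_n$. A decrease at level $n$ then has probability
\[
u\le\frac{s_n^2}{(|\gamma_n|-5s_n)^2}\le\frac{4s_n^2}{\gamma_n^2}\le\frac1{25}.
\]
From its first visit to $n$ until it reaches $n-1$ or is stopped, the counter is a simple random walk with downward probability $u$. Such a walk ever falls below its starting point with probability $u/(1-u)$. Hence $P(\hat m<n)\le5s_n^2/\gamma_n^2$.
\end{proof}

\begin{theorem}\label{thm:adapt}
There is a pilot with budget $B$, depending only on $B,\lambda,K,p_1,p_2$, with the following property. For every $p\in[p_1,p_2]$, every $\rho>0$ and all sufficiently large $B$,
\[
\sup_{\cP_{p,\rho}}E\Delta g(\hat q)\le C\begin{cases}(\log B/B)^{\kappa(\rho)},&p<3/2+\lambda,\\ \mathcal R(B),&p\ge3/2+\lambda.\end{cases}
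\]
There is also a fixed design, depending on the same quantities, whose expected loss is at most $C((\log B)^2/B)^{\kappa(\rho)}$ when $p<3/2+\lambda$. For such $p$, both bounds are uniform over $\rho$ in bounded sets.
\end{theorem}
\begin{proof}
Since $\hat v\le U=\bar v$, Lemma \ref{lem:stab}(b) always applies. By Lemma \ref{lem:alpha}, $E(\hat\alpha-\alpha)^2\le C/B$. It remains to bound $E(\Psi+\Psi^2)$.

For $n>n_1$ we have $r_n=2^{(p-p_1)n}/\sqrt{b_n}$, so that $w_n\psi(r_n)\le C2^{-a_1n}$. These levels contribute at most $C2^{-2L}\le C/B$ to $\Psi$. For $n\le n_1$, the projections ensure that $r_n^{\pm1}\le C2^{p_2n_1}$. Thus $\Psi$ is always bounded by a fixed power of $B$, and by Lemma \ref{lem:rough} the event $\mathcal G^c$ contributes $O(1/B)$.

Condition from now on on an outcome of Step 1 in $\mathcal G$. For $n\le n_1$, we have $r_n\in[K_1^{-1},K_1]$ and $2|\log r_n|\le|\tilde\ell_n-\ell_n|$. Consequently
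\[
\psi(r_n)\le C\min\{1,(\tilde\ell_n-\ell_n)^2\},\qquad \Psi\le C,\qquad \Psi^2\le C\Psi.
\]
By Lemma \ref{lem:walk}, the event $\{\hat m>m\}$ also contributes $O(1/B)$.

Let $e_n=\bar\ell_n-\ell_n$ be the errors in Step 3, which are independent of $\hat m$. For $n\le m_0$, we have $\tilde\ell_n-\ell_n=e_n$. For $n>m_0$, put $j=n\wedge\hat m$. Summing the second differences twice gives
\[
\tilde\ell_n-\ell_n=(n-j+1)e_j-(n-j)e_{j-1}-\sum_{i=m_0+1}^n(n-i+1)\gamma_i1_{\{\hat m<i\}}.
\]
Given a value $\hat m\le m$, the first two terms together have $L^2$ norm at most $(n-j+1)s_j$, where $j\le n\wedge m$. Lemma \ref{lem:walk} and Minkowski's inequality control the sum. Since $s_i$ grows geometrically,
\[
\big\|(\tilde\ell_n-\ell_n)1_{\{\hat m\le m\}}\big\|_2\le11\sum_{i=0}^n(n-i+1)s_{i\wedge m}\le C\big(1+(n-m)_+\big)^2s_{n\wedge m}.
\]
Square this bound, multiply by $w_n$, and sum over $n$. The levels $n>m$ contribute at most $Cw_ms_m^2$. Removing the conditioning, we arrive at
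\begin{equation}\label{eq:final}
E\Delta g(\hat q)\le C\Big(\frac1B+\sum_{n=0}^{m_0}\frac{2^{(d-a)n}}{H_n}+\frac1H\sum_{n=m_0}^m2^{(d-a)n}\Big),
\end{equation}
with $C$ independent of $\rho$.

For large $B$, uniformly over bounded $\rho$, we have $m\le2+\log_2H/(d+2\rho)$. If $a<d$, the right side of \eqref{eq:final} is at most $C2^{(d-a)m}/H\le CH^{-\kappa(\rho)}$. The two choices of $H$ give the two stated rates.

Now let $H=B/\log B$. If $a=d$, the right side is at most $C(m+1)/H\le C(\log B)^2/B$. If $a>d$, the first sum is at most $B^{-1}\sum_n(n+1)^22^{(d-a)n}\le C/B$. The last term is at most $C2^{-(a-d)\sqrt L}\log B/B\le C/B$.
\end{proof}

Both logarithmic factors are necessary. One arises because the critical level could be any of about $\log B$ candidates. The additional factor for fixed designs follows from a constrained risk argument of the kind used in \cite{lepski,bl}.

\begin{theorem}\label{thm:price}
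Let $p<3/2+\lambda$ and $0<\rho_1<\rho_2$. For all sufficiently large $B$, every pilot with budget $B$, even one that knows $p$, satisfies
\[
\sup_{\rho\in[\rho_1,\rho_2]}\Big(\frac B{(\log B)^\nu}\Big)^{\kappa(\rho)}\sup_{\cP_{p,\rho}}E\Delta g(\hat q)\ge c
\]
with $\nu=1$. Every fixed design satisfies the same inequality with $\nu=2$.
\end{theorem}
\begin{proof}
Let $H=B/(\log B)^\nu$ and $\rho_3=(\rho_1+\rho_2)/2$. The law $P_0$, with $\theta=0$, belongs to $\cP_{p,\rho}$ for every $\rho$. There are at least $c\log B$ integers $n\ge1$ such that $2^{(d+2\rho)n}=H$ for some $\rho\in[\rho_1,\rho_3]$. By \eqref{eq:budget}, one of them satisfies $2^nE_0Q_n\le C_1B/\log B$. Fix this $n$ and the corresponding $\rho$.

Let $\theta$ have the single nonzero coordinate $\theta_n=h=\zeta2^{-\rho n}$, where $\zeta\in(0,1/4]$ is a constant chosen below. Then
\begin{equation}\label{eq:kl}
w_nh^2=\zeta^2H^{-\kappa(\rho)},\qquad 2h^22^{-\lambda n}E_0Q_n\le2C_1\zeta^2(\log B)^{\nu-1}.
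\end{equation}
As before, we may assume that $\hat q$ is positive. Let $A$ be the event that $\tau_n(\hat q)$ is closer to $\tau_n(q^\theta)$ than to $\tau_n(q^0)$. The constant in \eqref{eq:low} does not depend on $\rho$, so Lemma \ref{lem:pair} gives
\begin{equation}\label{eq:two}
E_0\Delta g(\hat q)\ge c\zeta^2H^{-\kappa(\rho)}\mathbb P_0(A),\qquad
E_\theta\Delta g(\hat q)\ge c\zeta^2H^{-\kappa(\rho)}\mathbb P_\theta(A^c).
\end{equation}

For $\nu=1$, choose $\zeta$ with $C_1\zeta^2\le1/4$. Lemma \ref{lem:pair}, \eqref{eq:kl} and Pinsker's inequality give $\mathbb P_0(A)+\mathbb P_\theta(A^c)\ge1/2$. The claim follows from \eqref{eq:two}.

For $\nu=2$, note that $\kappa$ is strictly increasing because $a<d$. Choose $\zeta$ with $4C_1\zeta^2<\kappa(\rho_2)-\kappa(\rho_3)$. If $\mathbb P_\theta(A)\le1/2$, the second bound in \eqref{eq:two} suffices. Suppose that $\mathbb P_\theta(A)>1/2$. For a fixed design $E_\theta Q_n=E_0Q_n$, so the data processing inequality yields
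\[
2C_1\zeta^2\log B\ge\KL(\mathbb P_\theta\|\mathbb P_0)\ge\frac12\log\frac1{\mathbb P_0(A)}-\log2.
\]
Thus $\mathbb P_0(A)\ge B^{-4C_1\zeta^2}/4$. For large $B$, the first bound in \eqref{eq:two} now gives
\[
E_0\Delta g(\hat q)\ge cB^{-4C_1\zeta^2}H^{-\kappa(\rho_3)}\ge cH^{-\kappa(\rho_2)}.
\]
Since $P_0\in\cP_{p,\rho_2}$, the theorem follows.
\end{proof}

\section{Conclusion and Discussions}

We have determined, up to constants, how well the optimal randomization of the single term estimator can be learned. Under the moment conditions of \cite{hz}, $N$ actual samples at each of the levels $0,\dots,m$ give the sharp worst-case loss $N^{-1}+2^{-(p-1/2+2\rho)m}$. With budget $B$, the minimax loss has order $\mathcal R(B)$, and it is attained without sequential sampling. Sequential sampling improves the rate when $\rho$ is unknown and $p<3/2+\lambda$. It then raises the effective budget from $B/(\log B)^2$ to $B/\log B$.

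Some questions remain. The lower bounds are worst-case statements over $\cP_{p,\rho}$. A particular SDE whose moments have a known higher-order expansion may allow a faster rate. The pilot of Section 6 needs the bounds $K$ and $\lambda$, its constants are conservative, and we have not tested it numerically. Finally, the optimal distributions of the sum estimators in \cite{rg} obey a monotonicity constraint, and our analysis does not cover them.

\end{document}
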